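\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\inj}{\mathrm{inj}}

\begin{document}

\title{Minimal entanglement of many copies: a two-copy formula for
  Renyi entropies of integer order $q\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A large random subspace $V$ of a bipartite Hilbert space contains
  states in which one Schmidt eigenvalue condenses. The subspace and its
  complex conjugate $\bar V$ can share a single condensate, which makes
  the minimal Renyi entropy of entanglement nonadditive. We prove that,
  for integer orders $q\geq 2$ and for $q=\infty$, this effect stops at
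  two copies: the minimal entropy of $V\otimes\bar V$ is exactly
  additive, for all finite-dimensional subspaces. This is Hastings'
  two-letter additivity conjecture at these orders; the von Neumann case
  is not covered. At the same orders, any number of copies can lower the
  minimal entropy per copy by at most a factor two, and the many-copy
  limit of a real subspace is given by two copies. The case $q=\infty$
  proves weak multiplicativity of the maximal overlap with product
  states, with the optimal exponent $1/2$. We deduce a dimension-free
  lower bound on the entanglement cost in terms of the trace distance to
  separable states. We also compute the regularized relative entropy of
  entanglement of the antisymmetric state and, for large $N$, of the
  uniform state on a random real subspace of
  $\mathbb{C}^N\otimes\mathbb{C}^N$ of dimension much larger than $N$.
\end{abstract}

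\section{Introduction}

A random pure state of a large bipartite system is almost maximally
entangled on average \cite{Page}. Nadal, Majumdar and Vergassola
\cite{NMV} obtained the whole distribution of its Renyi entropy $S_q$,
for $q>1$, by a Coulomb gas method. They found that weakly entangled
states arise through a condensation: one eigenvalue of the reduced
density matrix leaves the sea formed by the others. For two subsystems
of dimension $N$, lowering the entropy by a finite amount in this way has
a probability $\exp[-O(N^{1+1/q})]$.

Such rare states become relevant when one asks for the least entangled
state of a subspace $V$. Its entropy $S_q(V)$ is the minimum output
entropy of the quantum channel associated with $V$, a basic quantity in
quantum communication. In a large enough random subspace, the minimum is
reached by a condensed state. Hayden and Winter \cite{HW} discovered that
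the product $V\otimes \bar V$ of such a subspace with its complex
conjugate contains a condensate as large as that of $V$ alone. Two
copies then cost no more entropy than one. Hastings \cite{Hastings}
showed that additivity also fails for the von Neumann entropy.
Violations are now known at every order \cite{LLNW}, and they are
unbounded even for $q=1$ \cite{Wang}.

These results compare two copies with one, while operational quantities
involve arbitrarily many copies. One would like to know whether three or
more copies can share a condensate. Hastings conjectured, for the von
Neumann entropy, that nothing new happens beyond pairs, in the sense that
channels of the form $V\otimes\bar V$ are additive \cite{Hastings}. A
much weaker property, called weak additivity (or weak multiplicativity),
asks only that the entropy per copy remain above a universal fraction of
its one-copy value \cite{Montanaro}. For $q=\infty$ this is the problem
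of parallel repetition for unentangled quantum proofs \cite{HM}.

To our knowledge, both properties were open for general subspaces at
every order $q\geq1$. Weak additivity was obtained for random subspaces
by partial transposition \cite{Montanaro,FN15}, and for the antisymmetric
subspace by representation theory \cite{CSW}. The general bounds of
Lancien and Winter \cite{LW} deteriorate as the dimensions grow. For
random real channels, Fukuda and Nechita showed that pairs of maximally
entangled inputs are asymptotically the best among inputs chosen
independently of the channel \cite{FN18}.

In this paper we prove both properties for $q\in\{2,3,\dots,\infty\}$.
For all finite-dimensional subspaces $V_1,\dots,V_k$, we show that the
quantity $S_q(V\otimes\bar V)$ is additive, and hence that
\begin{equation}\label{eq:intro}
S_q(V_1\otimes\cdots\otimes V_k)\;\geq\;
\frac12\sum_{i=1}^k S_q(V_i\otimes\bar V_i)\;\geq\;
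\frac12\sum_{i=1}^k S_q(V_i)\,.
\end{equation}
Random real subspaces in the condensed regime show that the factor $1/2$
is optimal. For noninteger $q>1$ we obtain weak additivity with a smaller
constant. Our method does not reach the minimal von Neumann entropy. It
does have consequences for two measures of mixed states that are built on
the von Neumann entropy, the entanglement cost and the relative entropy
of entanglement. In particular, every bipartite state costs at least
$\Delta^2$ nats of entanglement per copy, where $\Delta$ is its trace
distance to the separable states, whatever the dimensions.

The proof shows that the many-copy problem has a solution which is
invariant under permutations of the pairs $V\otimes \bar V$. We use
reflection positivity, in the form where a matrix of coefficients is
replaced by its absolute value \cite{KLS,Lieb}. A closely related
Cauchy--Schwarz argument was applied to Renyi entanglement in
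\cite{AFLR}. We choose among the optimal solutions by means of an
auxiliary linear functional, as is done in symmetrization by polarization
\cite{BS}. The new point is that the problem is reflection positive in
many different ways, and that a single auxiliary functional serves for
all of them. The last step is a standard de Finetti reduction \cite{CKR}.

The paper is organized as follows. Section \ref{sec:setting} defines the
minimal entropy and recalls the two-copy effect. Section \ref{sec:main}
contains the central multiplicativity theorem. We apply it to Renyi
entropies in section \ref{sec:renyi} and to mixed states in section
\ref{sec:mixed}. Section \ref{sec:random} treats random real subspaces.

\section{Least entangled state of a subspace}
\label{sec:setting}

We first fix the notation, and then compare one copy with two. All
Hilbert spaces are complex and finite-dimensional. We write $\|X\|_p$
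for the Schatten norms and $|X|=(X^\dagger X)^{1/2}$. A bar denotes
complex conjugation in a fixed product basis. When several systems shared
by the same parties are combined, each party holds the tensor product of
its own factors.

\subsection{Minimal Renyi entropy}

A state in $\cH_A\otimes\cH_B=\mathbb{C}^N\otimes\mathbb{C}^M$ is an
$N\times M$ matrix $X$ with $\|X\|_2=1$. Its reduced density matrix is
$\rho_A=XX^\dagger$, with eigenvalues $\lambda_i$. Its Renyi entropy is
$S_q=\frac{1}{1-q}\ln\sum_i\lambda_i^q$, and
$S_\infty=-\ln\lambda_{\max}$. For a nonzero subspace $V$ and
$1<q\leq\infty$, the minimum over the states of $V$ is
\begin{equation}\label{eq:defS}
S_q(V)=-\frac{q}{q-1}\,\ln\mu_q(V)\,,\qquad
\mu_q(V)=\max_{X\in V,\ \|X\|_2=1}\|X\|_{2q}^2\,,
\end{equation}
where $q/(q-1)=1$ for $q=\infty$. Every quantum channel consists of an
isometry onto some subspace $V$ followed by the trace over $B$, and
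$S_q(V)$ is then its minimum output entropy.

Products of optimal states give $S_q(V\otimes V')\leq S_q(V)+S_q(V')$.
The regularized entropy
\begin{equation}
S_q^{\reg}(V)=\lim_{k\to\infty}\frac1k\,S_q(V^{\otimes k})
\end{equation}
therefore exists. We call $V$ real if $\bar V=V$.

\subsection{Two copies and one condensate}

Let $P$ be the orthogonal projector onto $V$. We set $r=\dim V$, $D=NM$
and $\gamma=r/D$. On two copies of $\cH_A\otimes\cH_B$, consider the
vector
\begin{equation}\label{eq:Omega}
|\Omega\rangle=\frac{1}{\sqrt{D}}\sum_{i=1}^N\sum_{\alpha=1}^M
|i,\alpha\rangle\otimes|i,\alpha\rangle\,.
\end{equation}
It is maximally entangled between the two copies, but it is a product
vector between the two parties. The following facts are well known; the
lower bound is the observation of Hayden and Winter \cite{HW}.

\begin{lemma}\label{lem:two}
For $1<q\leq\infty$, we have
$\gamma\leq\mu_q(V\otimes\bar V)\leq\mu_q(V)$.
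\end{lemma}

\begin{proof}
Since $\langle\Omega|P\otimes\bar P|\Omega\rangle=\Tr P/D=\gamma$, the
normalized projection of $\Omega$ onto $V\otimes\bar V$ has squared
overlap $\gamma$ with a product vector. It thus has
$\lambda_{\max}\geq\gamma$, which gives the lower bound.

An element $X$ of $V\otimes\bar V$ is a block matrix whose blocks
$X_{i\alpha}$ belong to $V$. Let $C_\alpha$ be its block columns. Then
$XX^\dagger=\sum_\alpha C_\alpha C_\alpha^\dagger$ and
$C_\alpha^\dagger C_\alpha=\sum_iX_{i\alpha}^\dagger X_{i\alpha}$. Using
the triangle inequality for $\|\cdot\|_q$ twice, we get
$\|X\|_{2q}^2\leq\sum_{i,\alpha}\|X_{i\alpha}\|_{2q}^2
\leq\mu_q(V)\|X\|_2^2$.
\end{proof}

\section{Multiplicativity for positive operators}
\label{sec:main}

The rest of the paper depends on this section only through one theorem,
so we state it at once and describe the idea before giving the details.

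Consider $m$ parties with Hilbert spaces $\cH_1,\dots,\cH_m$. For a
positive semidefinite operator $\omega$ on
$\cH_1\otimes\cdots\otimes\cH_m$, define
\begin{equation}\label{eq:nu}
\nu(\omega)=\max\Big\{\,\big|\Tr[\omega\,(X_1\otimes\cdots\otimes X_m)]
\big|\;:\;\|X_1\|_2=\dots=\|X_m\|_2=1\Big\}\,,
\end{equation}
where $X_j$ is an arbitrary operator on $\cH_j$. A tuple
$(X_1,\dots,X_m)$ that reaches the maximum will be called optimal.

\begin{theorem}\label{thm:nu}
For any number of parties $m$ and any positive semidefinite $m$-partite
operators $\omega$ and $\omega'$,
\begin{equation}
\nu(\omega\otimes\omega')=\nu(\omega)\,\nu(\omega')\,.
\end{equation}
\end{theorem}

For $n$ copies of $\omega$, each $X_j$ has $n$ row indices and $n$ column
indices. We can also read it as a matrix in a second way, by counting
both indices of copy $1$ as row indices and both indices of copy $2$ as
column indices. After this realignment, the problem still has the form
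\eqref{eq:nu} with a positive operator. We shall select an optimal tuple
whose matrices are positive in both readings. They are then invariant
under two different Hermitian conjugations, and the product of these two
reflections exchanges copies $1$ and $2$. The same tuple works for every
pair of copies, so it is fully symmetric. Finally, a symmetric tuple can
exceed the product value only by a factor polynomial in $n$.

We denote by $L(\cH)$ the operators on $\cH$. This is a Hilbert space
with scalar product $(Y|Z)=\Tr Y^\dagger Z$, and we write $|Y)$ and $(Y|$
for its kets and bras.

\subsection{Selection of a positive solution}

\begin{lemma}\label{lem:select}
Let $\omega\geq0$ be nonzero, and let $Q_j$ be a positive definite
operator on $\cH_j$ for each $j$. Suppose that $(X_1,\dots,X_m)$ is
optimal for $\omega$ and that it maximizes
\begin{equation}
\Lambda(X_1,\dots,X_m)=\sum_{j=1}^m\mathrm{Re}\,\Tr Q_jX_j
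\end{equation}
among all optimal tuples. Then $X_j\geq0$ for every $j$.
\end{lemma}

\begin{proof}
Let $X=\sum_is_i|u_i\rangle\langle v_i|$, with $s_i>0$, be the singular
value decomposition of a square matrix. Then
$|X|=\sum_is_i|v_i\rangle\langle v_i|$ and
$|X^\dagger|=\sum_is_i|u_i\rangle\langle u_i|$. For $\omega\geq0$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\Tr\omega X|^2=\Big|\sum_is_i\langle v_i|\omega|u_i\rangle\Big|^2
\leq\Tr\big[\omega|X|\big]\;\Tr\big[\omega|X^\dagger|\big]\,.
\end{equation}
For $Q$ positive definite, we also have
\begin{equation}\label{eq:tie}
\Tr Q|X|+\Tr Q|X^\dagger|-2\,\mathrm{Re}\,\Tr QX
=\sum_is_i\,\langle u_i-v_i|Q|u_i-v_i\rangle\geq0\,,
\end{equation}
and equality forces $u_i=v_i$ for all $i$, that is $X\geq0$.

Apply Eq.~\eqref{eq:CS} to $X=X_1\otimes\cdots\otimes X_m$, for which
$|X|=\bigotimes_j|X_j|$ and $|X^\dagger|=\bigotimes_j|X_j^\dagger|$. The
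left side is $\nu(\omega)^2>0$. Each factor on the right is at most
$\nu(\omega)$, because absolute values preserve $\|\cdot\|_2$. Hence the
tuples $(|X_j|)_j$ and $(|X_j^\dagger|)_j$ are both optimal, and neither
can have a larger $\Lambda$ than $(X_j)_j$. The sum over $j$ of the
nonnegative quantities \eqref{eq:tie}, taken at $(Q_j,X_j)$, is therefore
at most zero. Each of them vanishes, and so $X_j\geq0$.
\end{proof}

\subsection{Two reflections give a permutation}

Let $\omega$ act on $\bigotimes_j\cH_j$ and $\omega'$ on
$\bigotimes_j\cH_j'$. We assume that both are positive semidefinite and
nonzero. In $\omega^{\otimes n}\otimes\omega'$, party $j$ holds
$\cH_j^{\otimes n}\otimes\cH_j'$.

\begin{lemma}\label{lem:sym}
For $n\geq2$, there is an optimal tuple for
$\omega^{\otimes n}\otimes\omega'$ in which every $X_j$ commutes with all
permutations of the $n$ factors $\cH_j$.
\end{lemma}

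\begin{proof}
For each $j$, choose a finite set $\mathcal{Y}_j$ of positive definite
matrices that spans $L(\cH_j)$ over $\mathbb{C}$. For instance, add a
large multiple of the identity to each element of a Hermitian basis, and
include the identity itself. Set
\begin{equation}\label{eq:Q}
Q_j=\sum_{Y\in\mathcal{Y}_j}Y^{\otimes n}\otimes\Id_{\cH_j'}\,.
\end{equation}
The optimal tuples form a nonempty compact set. We fix one of them,
$(X_1,\dots,X_m)$, that maximizes $\Lambda$ for these $Q_j$. Since $Q_j$
is positive definite, Lemma \ref{lem:select} gives $X_j\geq0$.

We now single out two of the $n$ copies, and label them $1$ and $2$. Put
$\mathcal{K}_j=\cH_j^{\otimes(n-2)}\otimes\cH_j'$. The realignment is the
linear map
\[
R_j:\;L(\cH_j\otimes\cH_j\otimes\mathcal{K}_j)\longrightarrow
L\big(L(\cH_j)\otimes\mathcal{K}_j\big)
\]
defined by
\begin{equation}\label{eq:R}
R_j(Y\otimes Z\otimes W)=|Y)(Z^\dagger|\otimes W\,.
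\end{equation}
Note that $(Z^\dagger|=\Tr(Z\,\cdot\,)$ is linear in $Z$. This map has
four properties.

(a) It is unitary for the Hilbert--Schmidt scalar products. Indeed, when
$Y$, $Z$ and $W$ run over orthonormal bases, both $Y\otimes Z\otimes W$
and $|Y)(Z^\dagger|\otimes W$ run over orthonormal bases.

(b) It preserves the form of the problem. View $|\omega)$ as a vector of
$\bigotimes_jL(\cH_j)$ and set
\[
\tilde\omega=|\omega)(\omega|\otimes\omega^{\otimes(n-2)}\otimes\omega'\,.
\]
This is a nonzero positive semidefinite $m$-partite operator, in which
party $j$ holds $L(\cH_j)\otimes\mathcal{K}_j$. For all operators
$A_1,\dots,A_m$,
\begin{equation}\label{eq:same}
\Tr\Big[(\omega^{\otimes n}\otimes\omega')\bigotimes_jA_j\Big]
=\Tr\Big[\tilde\omega\,\bigotimes_jR_j(A_j)\Big]\,.
\end{equation}
By multilinearity, it suffices to check this for
$A_j=Y_j\otimes Z_j\otimes W_j$. With $Y=\bigotimes_jY_j$ and
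$Z=\bigotimes_jZ_j$, it then reduces to the identity
$(\omega|Y)(Z^\dagger|\omega)=\Tr(\omega Y)\,\Tr(\omega Z)$.

(c) The operator $R_j(Q_j)$ is positive definite. If $\varepsilon>0$ is
the smallest eigenvalue occurring in $\mathcal{Y}_j$, then
\[
R_j(Q_j)=\sum_{Y\in\mathcal{Y}_j}|Y)(Y|\otimes Y^{\otimes(n-2)}\otimes\Id
\;\geq\;\varepsilon^{n-2}\sum_{Y\in\mathcal{Y}_j}|Y)(Y|
\otimes\Id_{\mathcal{K}_j}\,,
\]
and the right side is positive definite because $\mathcal{Y}_j$ spans
$L(\cH_j)$.

(d) If $\Pi$ exchanges the factors $1$ and $2$ of $\cH_j^{\otimes n}$,
then for all $A$
\begin{equation}\label{eq:adj}
R_j(A)^\dagger=R_j(\Pi A^\dagger\Pi)\,.
\end{equation}
Both sides are antilinear in $A$, and for $A=Y\otimes Z\otimes W$ both
are equal to $|Z^\dagger)(Y|\otimes W^\dagger$.

By (a) and (b), the maps $R_j$ give a bijection between the optimal
tuples for $\omega^{\otimes n}\otimes\omega'$ and those for
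$\tilde\omega$. Since $Q_j$ and $R_j(Q_j)$ are Hermitian, (a) also gives
$\Tr Q_jA=\Tr R_j(Q_j)R_j(A)$. The tuple $(R_j(X_j))_j$ is thus optimal
for $\tilde\omega$, and among such tuples it maximizes the functional
$\Lambda$ built from the operators $R_j(Q_j)$. By (c), Lemma
\ref{lem:select} applies again, and $R_j(X_j)\geq0$.

In particular, $X_j$ and $R_j(X_j)$ are both Hermitian.
Eq.~\eqref{eq:adj} then reads $R_j(X_j)=R_j(\Pi X_j\Pi)$, so that
$X_j=\Pi X_j\Pi$. The tuple was fixed before the two copies were chosen.
Each $X_j$ therefore commutes with every transposition, and hence with
every permutation.
\end{proof}

\subsection{Limit of many copies: proof of Theorem \ref{thm:nu}}

We may assume $\omega,\omega'\neq0$. Products of optimal tuples give
$\nu(\omega\otimes\omega')\geq\nu(\omega)\nu(\omega')$, and it remains to
prove the opposite inequality.

Take the tuple of Lemma \ref{lem:sym}. As a vector, $X_j$ belongs to the
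tensor product of $L(\cH_j')$ with the symmetric subspace of
$L(\cH_j)^{\otimes n}$. By Schur's lemma, the projector onto this
symmetric subspace is
\[
g_j(n)\int dY\;|Y)(Y|^{\otimes n}\,,\qquad
g_j(n)=\binom{n+(\dim\cH_j)^2-1}{n}\,,
\]
where $dY$ is the uniform probability measure on the unit sphere of
$L(\cH_j)$. Hence
\begin{equation}
X_j=g_j(n)\int dY\;Y^{\otimes n}\otimes Z_j(Y)\,.
\end{equation}
Here $Z_j(Y)\in L(\cH_j')$ is the partial scalar product of $X_j$ with
$Y^{\otimes n}$, so that $\|Z_j(Y)\|_2\leq1$. We insert these $m$
expansions in Eq.~\eqref{eq:nu}. The integrand is
\[
\Big(\Tr\Big[\omega\bigotimes_jY_j\Big]\Big)^n\;
\Tr\Big[\omega'\bigotimes_jZ_j(Y_j)\Big]\,,
\]
whose modulus is at most $\nu(\omega)^n\nu(\omega')$. With
$g(n)=\prod_jg_j(n)$, which is a polynomial in $n$ independent of
$\omega'$, we obtain
\begin{equation}\label{eq:poly}
\nu(\omega^{\otimes n}\otimes\omega')\leq
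g(n)\,\nu(\omega)^n\,\nu(\omega')\,.
\end{equation}
We use this bound first with $\omega'^{\otimes n}$ in place of $\omega'$.
We then use it for $\omega'^{\otimes n}$ itself, with a one-dimensional
second factor, which brings in another polynomial $g'(n)$. This gives
\[
\nu(\omega\otimes\omega')^n\leq
\nu(\omega^{\otimes n}\otimes\omega'^{\otimes n})\leq
g(n)\,g'(n)\,\nu(\omega)^n\,\nu(\omega')^n\,.
\]
Taking the $n$-th root and letting $n\to\infty$ proves the theorem.
\hfill$\Box$

\section{Renyi entropies of many copies}
\label{sec:renyi}

To apply Theorem \ref{thm:nu}, we express the entropies as norms of
tensors. The injective norm of a tensor
$T\in\cH_1\otimes\cdots\otimes\cH_m$ is
\[
\|T\|_{\inj}=\max\big\{|\langle x_1\otimes\cdots\otimes x_m|T\rangle|
\;:\;\|x_1\|=\dots=\|x_m\|=1\big\}\,.
\]
Under the identification of $\cH_j\otimes\cH_j$ with $L(\cH_j)$, the
tensor $T\otimes\bar T$ becomes the positive operator
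$|T\rangle\langle T|$. Thus
$\|T\otimes\bar T\|_{\inj}=\nu(|T\rangle\langle T|)$. For a product
$T=T_1\otimes\cdots\otimes T_k$ of $m$-partite tensors, Theorem
\ref{thm:nu} then gives
\begin{equation}\label{eq:tensor}
\|T\|_{\inj}^2\;\leq\;\|T\otimes\bar T\|_{\inj}
\;=\;\prod_{i=1}^k\|T_i\otimes\bar T_i\|_{\inj}\,.
\end{equation}
We start with the simplest application, $q=\infty$.

\subsection{Case $q=\infty$: maximal eigenvalue}

For a positive semidefinite $m$-partite operator $F$, let $h(F)$ be the
maximum of $\langle x|F|x\rangle$ over unit product vectors $x$. It is
also the maximum of $\Tr F\sigma$ over separable states $\sigma$. For the
projector onto a bipartite subspace, $h(P)=\mu_\infty(V)$ is the largest
value of $\lambda_{\max}$ in $V$.

\begin{theorem}\label{thm:h}
Let $F_1,\dots,F_k$ be positive semidefinite $m$-partite operators and
$F=F_1\otimes\cdots\otimes F_k$. Then
\begin{equation}\label{eq:h}
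h(F)^2\;\leq\;h(F\otimes\bar F)\;=\;\prod_{i=1}^kh(F_i\otimes\bar F_i)
\;\leq\;\prod_{i=1}^kh(F_i^2)\,.
\end{equation}
In particular, if $0\leq F_i\leq\Id$ for all $i$, then
$h(F)\leq\prod_ih(F_i)^{1/2}$.
\end{theorem}

\begin{proof}
Associate with $F$ the $(m+1)$-partite tensor
$T_{a_1\dots a_mz}=\langle a_1\dots a_m|F^{1/2}|z\rangle$, where $z$
labels a basis of the whole space. Optimizing first over the last party
gives $\|T\|_{\inj}^2=h(F)$. This construction respects tensor products
and complex conjugation. The first inequality and the equality thus
follow from Eq.~\eqref{eq:tensor}.

For the last inequality, expand
$(F_i\otimes\Id-\Id\otimes\bar F_i)^2\geq0$ to get
\[
F_i\otimes\bar F_i\leq\tfrac12\big(F_i^2\otimes\Id
+\Id\otimes\bar F_i^{\,2}\big)\,.
\]
If a state of the two copies is a product between the parties, its
marginal on either copy is separable. The right side then has expectation
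at most $h(F_i^2)$. The final statement follows from $F_i^2\leq F_i$.
\end{proof}

Suppose that a test accepts every unentangled state of $m$ parties with
probability at most $s$. By Theorem \ref{thm:h}, $k$ parallel repetitions
of the test all accept with probability at most $s^{k/2}$, even if each
party entangles its own $k$ systems. In contrast with the amplification
of \cite{HM}, the test does not have to be modified.

\subsection{Integer orders $q\geq2$}

\begin{theorem}\label{thm:S}
Let $q\in\{2,3,\dots,\infty\}$. Let $V_1,\dots,V_k$ be nonzero bipartite
subspaces and $V=V_1\otimes\cdots\otimes V_k$. Then
\begin{equation}\label{eq:S}
2S_q(V)\;\geq\;S_q(V\otimes\bar V)\;=\;
\sum_{i=1}^kS_q(V_i\otimes\bar V_i)\;\geq\;\sum_{i=1}^kS_q(V_i)\,.
\end{equation}
Consequently, every nonzero subspace $U$ satisfies
$S_q^{\reg}(U)\geq\frac12S_q(U)$, and
\begin{equation}\label{eq:twocopy}
S_q^{\reg}(U)=\tfrac12\,S_q(U\otimes U)\qquad\text{if $U$ is real}\,.
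\end{equation}
\end{theorem}

\begin{proof}
The first inequality is subadditivity, and the last one is Lemma
\ref{lem:two}. For $q=\infty$, the equality is Theorem \ref{thm:h}
applied to projectors. For finite $q$, choose an orthonormal basis
$(E_a)$ of a subspace $U$ and define the $2q$-partite tensor
\[
(T_U)_{a_1b_1\dots a_qb_q}=
\Tr\big(E_{a_1}E_{b_1}^\dagger\cdots E_{a_q}E_{b_q}^\dagger\big)\,.
\]
Its injective norm is the maximum of
$|\Tr(X_1Y_1^\dagger\cdots X_qY_q^\dagger)|$ over unit vectors $X_l,Y_l$
of $U$. By H\"older's inequality this is at most $\mu_q(U)^q$, with
equality when all the matrices are equal to a maximizer in
Eq.~\eqref{eq:defS}. Hence $\|T_U\|_{\inj}=\mu_q(U)^q$. In product and
conjugate bases we have $T_{U\otimes U'}=T_U\otimes T_{U'}$ and
$T_{\bar U}=\overline{T_U}$. The equality in Eq.~\eqref{eq:S} now follows
from Eq.~\eqref{eq:tensor}.

For the last two statements, take $V_i=U$ for all $i$. If $U$ is real,
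the equality becomes $S_q(U^{\otimes2k})=k\,S_q(U\otimes U)$.
\end{proof}

\subsection{General $q>1$}

For noninteger orders we do not obtain an exact formula, but weak
additivity still holds.

\begin{corollary}
Let $1<q<\infty$ and $n=\lceil q\rceil$. For all nonzero bipartite
subspaces,
\begin{equation}
S_q(V_1\otimes\cdots\otimes V_k)\geq
\frac{n\,(q-1)}{2q\,(n-1)}\,\sum_{i=1}^kS_q(V_i)\,.
\end{equation}
\end{corollary}

\begin{proof}
Renyi entropies decrease with the order, so $S_q\geq S_n$. Schatten norms
also decrease with the order, so $\mu_n\leq\mu_q$, that is
$\frac{n-1}{n}S_n\geq\frac{q-1}{q}S_q$. Combine these two inequalities
with Theorem \ref{thm:S} at order $n$.
\end{proof}

The constant vanishes as $q\to1$, so this gives no information on the
minimal von Neumann entropy.

\section{Entanglement of mixed states}
\label{sec:mixed}

We now turn to a bipartite mixed state $\rho$. Its relative entropy of
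entanglement and the regularization of this quantity are
\[
E_R(\rho)=\min_{\sigma\ \mathrm{separable}}S(\rho\|\sigma)\,,\qquad
E_R^{\reg}(\rho)=\lim_{k\to\infty}\frac1kE_R(\rho^{\otimes k})\,,
\]
where $S(\rho\|\sigma)=\Tr\rho\,(\ln\rho-\ln\sigma)$. The entanglement
cost $E_C(\rho)$ is the amount of pure entanglement, in nats, needed per
copy to prepare many copies of $\rho$ by local operations and classical
communication. It satisfies $E_C\geq E_R^{\reg}$, because it is the
regularization of the entanglement of formation \cite{HHT}, which is at
least $E_R$ \cite{VP}.

\subsection{A dimension-free bound on the entanglement cost}

Dimension-free lower bounds on $E_R^{\reg}$ were known in terms of
restricted classes of measurements \cite{Piani,BCY}. Converting them to
the trace distance costs a factor that depends on the dimension. Theorem
\ref{thm:h} removes this loss.

\begin{theorem}\label{thm:cost}
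Let $\Delta$ be the minimum of $\frac12\|\rho-\sigma\|_1$ over separable
states $\sigma$. Then $E_C(\rho)\geq E_R^{\reg}(\rho)\geq\Delta^2$.
\end{theorem}

\begin{proof}
By the minimax theorem, there is an operator $0\leq F\leq\Id$ with
$\Tr F\rho-h(F)=\Delta$. Measure $\{F,\Id-F\}$ on each of $k$ copies, and
let $J$ be the number of outcomes $F$. For $t\geq0$, put
$F_t=\Id+(e^t-1)F$. By convexity of the square,
$F_t^2\leq\Id+(e^{2t}-1)F$. For any separable state $\sigma$ of the $k$
copies, Theorem \ref{thm:h} gives
\[
\ln\langle e^{tJ}\rangle_\sigma=\ln\Tr\sigma F_t^{\otimes k}
\leq\frac k2\ln\big[1+(e^{2t}-1)h(F)\big]
\leq k\Big(t\,h(F)+\frac{t^2}{4}\Big)\,.
\]
The last step is Hoeffding's lemma for a Bernoulli variable. Relative
entropy does not increase under measurement, so the Gibbs variational
inequality for the outcomes yields
\[
S(\rho^{\otimes k}\|\sigma)\geq
t\,\langle J\rangle_{\rho^{\otimes k}}-\ln\langle e^{tJ}\rangle_\sigma
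\geq k\Big(t\Delta-\frac{t^2}{4}\Big)\,.
\]
We conclude by choosing $t=2\Delta$.
\end{proof}

\subsection{Uniform state on a real subspace}

For the uniform state on a real subspace, the vector $\Omega$ also gives
an upper bound. We keep the notation $P$, $r$, $D$ and $\gamma=r/D$ of
section \ref{sec:setting}.

\begin{theorem}\label{thm:ER}
If $V$ is real and $\rho=P/r$, then
\begin{equation}\label{eq:ER}
\frac12\,S_\infty(V\otimes V)\;\leq\;E_R^{\reg}(\rho)\;\leq\;
\frac12\ln\frac1\gamma\,.
\end{equation}
\end{theorem}

For the upper bound, we turn a polynomially small overlap between
purifications into an operator inequality. This strategy goes back to
\cite{BP}. We carry it out with a Chebyshev filter, a device familiar
from area laws \cite{AKLV}.

\begin{proof}
Measuring $P^{\otimes k}$ gives
$S(\rho^{\otimes k}\|\sigma)\geq-\ln\Tr\sigma P^{\otimes k}
\geq S_\infty(V^{\otimes k})$ for every separable $\sigma$. The lower
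bound then follows from Eq.~\eqref{eq:twocopy}. We prove the upper bound
in three steps, with $k$ even and tending to infinity at fixed $D$.

\medskip\noindent\textbf{Random pairings.}
For a pairing $\pi$ of the $k$ copies, let $\Omega_\pi$ be the product of
the vectors \eqref{eq:Omega} over the pairs. Let $\tau$ be the average of
$|\Omega_\pi\rangle\langle\Omega_\pi|$ over all pairings. This state is
separable, and $\Tr\tau P^{\otimes k}=\gamma^{k/2}$ because $P$ is real.

If two pairings together form $c$ loops, then
$\langle\Omega_\pi|\Omega_{\pi'}\rangle=D^{c-k/2}$. For fixed $\pi$,
choosing the pairs of $\pi'$ one at a time shows that
$\sum_{\pi'}z^c=z(z+2)\cdots(z+k-2)$. Therefore
\[
\Tr\tau^2=C_kD^{-k}\,,\qquad
C_k=\prod_{i=0}^{k/2-1}\frac{D^2+2i}{1+2i}\leq(ek)^{D^2}\,.
\]
Let $\tau_0$ be obtained from $\tau$ by removing the eigenvalues larger
than $\theta=2C_kD^{-k}\gamma^{-k/2}$. The removed part has trace at most
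$\Tr\tau^2/\theta=\gamma^{k/2}/2$. Hence
\[
a:=r^{-k/2}\,\Tr\tau_0P^{\otimes k}\geq\tfrac12D^{-k/2}\,.
\]
We view an operator $Y$ as a vector of the system and of an auxiliary
copy of it, with reduced operator $YY^\dagger$ on the system. Then
$\chi=P/\sqrt r$ purifies $\rho$. Write $\mathrm{Tr}'$ for the trace over
the auxiliary copies. Since $\tau_0^2\leq\theta\tau$, the vector
$\phi=\tau_0/a$ satisfies
\begin{equation}\label{eq:phi}
\langle\chi^{\otimes k}|\phi\rangle=1\,,\qquad
\|\phi\|^2\leq4C_k\,,\qquad
\mathrm{Tr}'\,|\phi\rangle\langle\phi|\leq8C_k\gamma^{-k/2}\,\tau\,.
\end{equation}

\medskip\noindent\textbf{Filtering.}
Let $n_i$ be the projector $\Id-|\chi\rangle\langle\chi|$ on copy $i$ and
its auxiliary copy, and let $\mathcal{N}=\sum_in_i$. The kernel of
$\mathcal{N}$ is spanned by $\chi^{\otimes k}$. Take
$\ell=\lceil k^{2/3}\rceil$ and
\[
p(x)=\mathcal{T}_\ell\Big(\frac{k+1-2x}{k-1}\Big)\Big/
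\mathcal{T}_\ell\Big(\frac{k+1}{k-1}\Big)\,,
\]
where $\mathcal{T}_\ell$ is the Chebyshev polynomial of degree $\ell$.
The denominator is at least
$\frac12[(\sqrt k+1)/(\sqrt k-1)]^\ell\geq\frac12e^{2\ell/\sqrt k}$. Thus
$p(0)=1$ and $|p(x)|\leq2e^{-2\ell/\sqrt k}$ on $[1,k]$. By
Eq.~\eqref{eq:phi}, the vector $\xi=p(\mathcal{N})\phi$ satisfies
$\|\xi-\chi^{\otimes k}\|\to0$. The state
$\rho_k=\mathrm{Tr}'\,|\xi\rangle\langle\xi|/\|\xi\|^2$ therefore
satisfies $\|\rho_k-\rho^{\otimes k}\|_1\to0$.

\medskip\noindent\textbf{Domination by a separable state.}
Newton's expansion reads $p(x)=\sum_{s\leq\ell}c_s\binom xs$, where
$c_s=\sum_i(-1)^{s-i}\binom si\,p(i)$ has modulus at most $2^\ell$. With
$n_I=\prod_{i\in I}n_i$, this gives
$p(\mathcal{N})=\sum_{|I|\leq\ell}c_{|I|}\,n_I$. The sum has
$b=\sum_{s\leq\ell}\binom ks=e^{o(k)}$ terms. By the Cauchy--Schwarz
inequality,
\[
\mathrm{Tr}'\,|\xi\rangle\langle\xi|\leq b\,4^\ell\sum_{|I|\leq\ell}Z_I\,,
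\qquad Z_I=\mathrm{Tr}'\big(n_I|\phi\rangle\langle\phi|n_I\big)\,.
\]
The projector $n_I$ acts only on the copies in $I$ and on their auxiliary
copies. Eq.~\eqref{eq:phi} thus gives
$\mathrm{Tr}_IZ_I\leq8C_k\gamma^{-k/2}\,\mathrm{Tr}_I\tau$. Averaging
$Z_I$ over conjugation by the $D^{2|I|}$ Weyl operators on these copies,
one of which is the identity, also gives
\[
Z_I\leq D^{2|I|}\;\frac{\Id_I}{D^{|I|}}\otimes\mathrm{Tr}_IZ_I\,.
\]
Collecting the factors, we find
\[
\rho_k\leq e^{o(k)}\,\gamma^{-k/2}\,\sigma_k\,,\qquad
\sigma_k=\frac1b\sum_{|I|\leq\ell}\frac{\Id_I}{D^{|I|}}
\otimes\mathrm{Tr}_I\tau\,.
\]
The state $\sigma_k$ is separable. Since the logarithm is operator
monotone, $E_R(\rho_k)\leq\frac k2\ln(1/\gamma)+o(k)$. Finally, for two
states in dimension $D^k$ at trace distance $\delta$, the values of $E_R$
differ by at most $\delta\ln D^k+2\ln2$ \cite{Winter}. Hence
$E_R(\rho^{\otimes k})=E_R(\rho_k)+o(k)$, which proves the upper bound.
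\end{proof}

\subsection{An exactly solvable case: the antisymmetric state}

The uniform state $\alpha_N$ on the antisymmetric subspace of
$\mathbb{C}^N\otimes\mathbb{C}^N$ was the first example of the
nonadditivity of $E_R$ \cite{VW}. Christandl, Schuch and Winter proved
that $E_R^{\reg}(\alpha_N)\geq\frac12\ln\frac43$ \cite{CSW}. We can now
give the exact value.

\begin{corollary}
For every $N\geq2$, we have
$\displaystyle E_R^{\reg}(\alpha_N)=\frac12\ln\frac{2N}{N-1}$.
\end{corollary}

\begin{proof}
The subspace is real and $\gamma=(N-1)/(2N)$. We repeat the two-copy
computation of \cite{VW}. A product vector of the two copies is given by
two $N\times N$ matrices $x$ and $y$ with $\|x\|_2=\|y\|_2=1$, one for
each party. The expectation of $P\otimes P$ in this vector is
\[
\tfrac14\big(1-\|x^\dagger y\|_2^2-\|yx^\dagger\|_2^2
+|\Tr x^\dagger y|^2\big)\,.
\]
Both squared norms are at least $|\Tr x^\dagger y|^2/N$, and
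$|\Tr x^\dagger y|\leq1$. The expectation is thus at most
$\frac14(2-2/N)=\gamma$. Hence $S_\infty(V\otimes V)\geq\ln(1/\gamma)$,
and the two bounds in Eq.~\eqref{eq:ER} coincide.
\end{proof}

\section{Random real subspaces}
\label{sec:random}

We return to random states, with $M=N$. Let $V$ be the complex span of a
uniformly distributed $r$-dimensional subspace of
$\mathbb{R}^N\otimes\mathbb{R}^N$, so that $\gamma=r/N^2$. An eigenvalue
of size $\gamma$ dominates the contribution $N^{1-q}$ of the sea to
$\sum_i\lambda_i^q$ when $r\gg N^{1+1/q}$. This is the scale that governs
the condensed tail in \cite{NMV}. Throughout this regime, we obtain the
many-copy entropy up to an error that vanishes for large $N$.

\begin{theorem}\label{thm:random}
Fix $q\in\{2,3,\dots,\infty\}$, and let $N\to\infty$ with $r\leq N^2$ and
$r/N^{1+1/q}\to\infty$. Then
\begin{equation}\label{eq:randS}
S_q(V)=\frac{q}{q-1}\ln\frac{N^2}{r}+o(1)\,,\qquad
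S_q^{\reg}(V)=\frac{q}{2(q-1)}\ln\frac{N^2}{r}+o(1)\,.
\end{equation}
Whenever $r/N\to\infty$, the state $\rho=P/r$ satisfies
\begin{equation}\label{eq:randE}
E_R(\rho)=\ln\frac{N^2}{r}+o(1)\,,\qquad
E_R^{\reg}(\rho)=\frac12\ln\frac{N^2}{r}+o(1)\,.
\end{equation}
In both equations, $o(1)$ tends to zero in probability.
\end{theorem}

\begin{proof}
The main step is the one-copy estimate $\mu_q(V)\leq\gamma\,(1+o(1))$,
which is a Dvoretzky-type bound in the spirit of \cite{ASW}. Let
$\|\cdot\|_*$ be the Schatten norm dual to $\|\cdot\|_{2q}$. Then
$\|\phi\|_2\leq\|\phi\|_*$, and duality gives
\begin{equation}\label{eq:dual}
\mu_q(V)=\max\big\{\|P\phi\|_2^2\;:\;\|\phi\|_*\leq1\big\}\,,
\end{equation}
where $P$ acts on the matrix $\phi$ viewed as a vector.

Let $G$ be an $s\times N^2$ matrix and $g$ an $N\times N$ matrix, both
with independent real standard Gaussian entries. We use the following
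known estimates. There is an absolute constant $C$ such that, for every
bounded set $K\subset\mathbb{R}^{N^2}$ \cite{LMPV},
\[
\mathbb{E}\,\sup_{\phi\in K}\big|\,\|G\phi\|_2-\sqrt s\,\|\phi\|_2\big|
\leq C\;\mathbb{E}\,\sup_{\phi\in K}|\langle g,\phi\rangle|\,.
\]
Moreover $\mathbb{E}\|g\|_\infty\leq2\sqrt N$, and the smallest singular
value of $G$ is at least $N-\sqrt s-t$ with probability at least
$1-e^{-t^2/2}$ \cite{DS}.

Take for $K$ the real matrices with $\|\phi\|_*\leq1$, and call $\delta$
the supremum on the left. Then
$\mathbb{E}\delta\leq C\,\mathbb{E}\|g\|_{2q}\leq2CN^{(1+1/q)/2}$. If
$\phi$ is complex and $\|\phi\|_*\leq1$, its real and imaginary parts
$\phi_1$ and $\phi_2$ belong to $K$. Hence
\[
\|G\phi\|_2=\big(\|G\phi_1\|_2^2+\|G\phi_2\|_2^2\big)^{1/2}
\leq\sqrt s+\sqrt2\,\delta\,.
\]
The rows of $G$ span a uniformly distributed real subspace $U$ of
dimension $s$. The norm $\|G\phi\|_2$ is at least the smallest singular
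value of $G$ times the norm of the projection of $\phi$ onto $U$. Suppose
that $s/N^{1+1/q}\to\infty$ and that $s/N^2$ stays away from $1$.
Eq.~\eqref{eq:dual}, Markov's inequality for $\delta$ and the choice
$t=\sqrt N$ then give
\begin{equation}\label{eq:small}
\mu_q(U)\leq(1+o(1))\,\frac{s}{(N-\sqrt s)^2}\,.
\end{equation}

Now fix an integer $J\geq2$. The subspace $V$ is spanned by $r$ columns
of a Haar distributed orthogonal matrix. By grouping these columns, we
split $V$ into $J$ orthogonal subspaces $U_i$, each uniformly distributed
and of dimension $\lfloor r/J\rfloor$ or $\lceil r/J\rceil$.
Eqs.~\eqref{eq:dual} and \eqref{eq:small} give
\[
\mu_q(V)\leq\sum_{i=1}^J\mu_q(U_i)\leq
(1+o(1))\,\frac{\gamma}{(1-J^{-1/2})^2}\,.
\]
Since $J$ is arbitrary, we conclude with Lemma \ref{lem:two} that
\begin{equation}\label{eq:squeeze}
\gamma\leq\mu_q(V\otimes V)\leq\mu_q(V)\leq\gamma\,(1+o(1))\,.
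\end{equation}
Together with Eq.~\eqref{eq:twocopy}, this proves Eq.~\eqref{eq:randS}.

For Eq.~\eqref{eq:randE} we use Eq.~\eqref{eq:squeeze} with $q=\infty$.
Measuring $P$ gives $E_R(\rho)\geq S_\infty(V)$, and the separable state
$\Id/N^2$ gives $E_R(\rho)\leq\ln(1/\gamma)$. The value of $E_R^{\reg}$
follows from Theorem \ref{thm:ER}.
\end{proof}

Taking for example $r=\lfloor N^2/2\rfloor$, we see that the constant
$1/2$ in Eq.~\eqref{eq:intro} and the exponent $1/2$ in Theorem
\ref{thm:h} cannot be improved. For random subspaces, partial
transposition bounds $S_\infty^{\reg}$ from below by
$\frac12\ln(1/\gamma)$ up to an additive constant \cite{Montanaro};
Eq.~\eqref{eq:randS} has no such loss. Mori and Yoshida recently computed
$E_R$ for complex random induced states up to an additive constant, and
asked whether regularization changes the leading term \cite{MY}. For the
real ensemble with flat spectrum considered here, Eq.~\eqref{eq:randE}
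shows that it divides it by two. We do not settle the complex case, where
the conjugate copy is not available.

\section{Conclusion}

We have shown that the product of a subspace with its complex conjugate
has an additive minimal Renyi entropy, for integer $q\geq2$ and for
$q=\infty$. The reason is that the many-copy problem is positive with
respect to enough reflections to force a permutation invariant solution.
Three conclusions follow.

(i) At these orders, the entropy per copy never falls below half of its
one-copy value. For a real subspace, the best use of an even number of
copies is to treat them in independent pairs.

(ii) Random real subspaces of dimension $r\gg N^{1+1/q}$ reach this bound
for large $N$. The sharing of one condensate by two copies is thus the
largest relative violation of additivity that any number of copies can
produce at these orders.

(iii) A mixed state that is far from separable in trace distance has an
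entanglement cost bounded away from zero, uniformly in the dimensions.

Our argument needs $\sum_i\lambda_i^q$ to be a polynomial in the state
and its conjugate, or $q=\infty$. The two-copy formula remains open for
noninteger orders and for the von Neumann entropy, where it would give
the regularized minimum output entropy that enters the classical capacity
of quantum channels.

\end{document}
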